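# Metropolis–Hastings algorithms with acceptance ratios of nearly 0

Claude

*Autonomous unpublished manuscript*

**Abstract** Convergence theorems for the random-walk Metropolis algorithm usually combine a radial condition on the target, such as $x^T\nabla\log p(x)\le-\eta$, with a second condition which keeps the acceptance probability away from 0. We determine what the radial condition implies by itself. The central limit theorem loses nothing: it holds for the same growth exponents as for a spherically symmetric target. The rate of convergence loses nothing up to the order $1/n$, where it saturates. For Gaussian increments in dimension $d\ge2$, the exact worst-case rate is $n^{-(\eta-d)/2}$ if $d<\eta<d+2$, and $n^{-1}(\log n)^{-(\eta-d-2)/2}$ if $\eta>d+2$. We also treat Student's increments and transformed algorithms. Finally, for each radially decreasing target with all moments finite, the polynomial order of the Gaussian algorithm equals the tail index of its mean holding time.

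**Keywords** Random-walk Metropolis algorithm · Polynomial ergodicity · Central limit theorem · Curvature condition · Hardy inequality

## 1 Introduction

The random-walk Metropolis algorithm simulates a probability distribution $\Pi(dx)=p(x)dx$ on $\mathbf R^d$. Throughout, $p$ is positive and continuous. From the state $x$, a candidate $y$ is drawn with density $q(|x-y|)$ and is accepted with probability $\alpha(x,y)=1\wedge p(y)/p(x)$. We write $P$ for the transition kernel, and
$$a(x)=\int\alpha(x,y)\,q(|x-y|)\,dy$$
for the *acceptance probability* at $x$. The increments are Gaussian, or Student's $t$ with $\nu>0$ degrees of freedom, $\nu\neq2$:
$$q(t)\propto e^{-t^2/2h}\qquad\text{or}\qquad q(t)\propto\Big(1+\frac{t^2}{h\nu}\Big)^{-(d+\nu)/2}.$$
Set $\beta=2$ in the first case and $\beta=\nu\wedge2$ in the second.

The usual description of the tails of $p$ is radial. For $\eta\ge0$ we use the following form.

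> $(R_\eta)$ There is $r_0\ge1$ such that $t\mapsto t^\eta p(t\theta)$ is non-increasing on $[r_0,\infty)$ for every unit vector $\theta$.

For a $C^1$ density this means $x^T\nabla\log p(x)\le-\eta$ for $|x|\ge r_0$. It implies $p(x)\le C(1+|x|)^{-\eta}$. It permits arbitrarily thin ridges, along which $a(x)$ tends to 0.

Earlier results add a hypothesis which excludes such ridges. For super-exponential tails, Roberts and Tweedie (1996) and Jarner and Hansen (2000) proved geometric ergodicity under curvature conditions on the contours, and showed that it can fail without them. For polynomial tails, Jarner and Roberts (2007) obtained the order $(\eta-d)/\beta$ and central limit theorems under symmetry or contour conditions. Lower bounds from drift conditions are given by Jarner and Tweedie (2003) and Brešar et al. (2026). Andrieu et al. (2023) and Andrieu and Power (2026) treat non-symmetric targets by functional inequalities, when $\nabla\log p$ is Lipschitz or bounded.

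Our starting point is Kamatani (2009), who studied the Langevin algorithm under the radial condition together with decay of the first two derivatives of $\log p$. These assumptions make the acceptance ratio tend to 1. He also introduced a radial change of variables with a parameter $0\le r<2$, to raise the order from $(\eta-d)/2$ to $(\eta-d)/(2-r)$. He left open whether contour conditions are essential for the same improvement of the random-walk algorithm.

We ask what remains when the radial condition is the only assumption. For $\eta>d$, define
$$\gamma(n)=\begin{cases}n^{-(\eta-d)/\beta}&\text{if }\eta\le d+\beta,\\ n^{-1}\ell(n)^{-(\eta-d-\beta)}&\text{if }\eta>d+\beta,\end{cases}\qquad \ell(n)=\begin{cases}(\log n)^{1/2}&\text{(Gaussian)},\\ n^{1/(d+\nu)}&\text{(Student)}.\end{cases}\tag{1}$$
Here $\ell(n)$ is the order of the distance from which a direct jump to the unit ball is proposed once in $n$ steps. We prove the following.

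- Under $(R_\eta)$, the central limit theorem holds for all functions of growth $|x|^s$ with $0\le2s<\eta-d-\beta$. This range cannot be enlarged even for symmetric targets (Theorem 1).
- For $d\ge2$ and $\eta\ne d+\beta$, the exact worst-case rate in total variation is $\gamma(n)$ (Theorems 2 and 3). At $\eta=d+\beta$ our bounds differ by a factor $\log n$.
- For Gaussian increments and any target with $(R_0)$ and all moments finite, the polynomial order is $\sup\{k:\Pi(a^{-k})<\infty\}$ (Theorem 4).
- After Kamatani's transformation, the worst-case order is $\min\{(\eta-d)/(2-r),1\}$ (Theorem 5).

In particular, every super-exponential target has a central limit theorem for every function of polynomial growth, with no curvature condition.

The order 1 has a simple explanation. A ridge which fills a fraction $w$ of the surrounding volume slows the chain by a factor $1/w$, but its mass is proportional to $w$. The two factors cancel in the asymptotic variance. In total variation, a ridge with $w\approx1/n$ is still unexplored at time $n$.

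Section 2 collects general facts on the chain. Section 3 contains the main theorems, and Sect. 4 computes two examples.

## 2 Markov chain and its Dirichlet form

Let $B(R)=\{|x|<R\}$. The letters $c,C$ denote positive constants, which may depend on $p$, $q$ and fixed exponents. Variances, covariances and inner products refer to $\Pi$. Put
$$\Delta_n(x)=\sup_{|f|\le1}|P^nf(x)-\Pi(f)|,\qquad \kappa(x)=\sup\{k\ge0:\Delta_n(x)=O(n^{-k})\}.$$
We call $\kappa(x)$ the *polynomial order* at $x$.

The symmetric measure $\mu(dx,dy)=(p(x)\wedge p(y))\,q(|x-y|)\,dx\,dy$ has marginals $a\,d\Pi$. The Dirichlet form is
$$\mathcal E(f)=\langle f,(I-P)f\rangle=\frac12\int(f(x)-f(y))^2\,\mu(dx,dy),$$
and $\mathcal E_D(f)$ denotes the same integral restricted to $D\times D$.

The operator $P$ is self-adjoint, and it is positive by the argument of Baxendale (2005). Indeed, the increment density is a mixture of centred Gaussian densities, hence positive definite, and
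$$\langle f,Pf\rangle\ge\int_0^\infty\!\!\iint (f1_{\{p>t\}})(x)\,(f1_{\{p>t\}})(y)\,q(|x-y|)\,dx\,dy\,dt\ge0 .$$

When the chain starts from $x$, its first accepted state has a density $\xi_x$ with respect to $\Pi$, and
$$\xi_x(y)\le\frac{q(|x-y|)}{a(x)p(x)}\le H_x:=\frac{q(0)}{a(x)p(x)},\tag{2}$$
$$P^n(x,\cdot)=(1-a(x))^n\delta_x+\sum_{k=1}^n a(x)(1-a(x))^{k-1}\,(\xi_x\Pi)P^{n-k}.\tag{3}$$

The first lemma is a version of the weak Poincaré method of Röckner and Wang (2001) and Andrieu et al. (2022).

**Lemma 1** *Let $\omega(t)=t^{-k}(\log t)^j$ with $k>0$ and $j\in\mathbf R$. Suppose that*
$$\operatorname{Var}(f)\le C\,(t\,\mathcal E(f)+\omega(t))$$
*for all $|f|\le1$ and all $t\ge t_0$. Then $\Delta_n(x)=O(\omega(n))$ for every $x$.*

*Proof* The sequence $v_n=\sup_{|f|\le1}\operatorname{Var}(P^nf)$ is non-increasing. Since $\lambda^{2n}(1-\lambda)\le1/n$ on $[0,1]$, we have $\mathcal E(P^{2n}f)\le v_n/n$. The hypothesis, applied to $P^{2n}f$ with $t=\epsilon n$, gives $v_{2n}\le C\epsilon v_n+C\omega(\epsilon n)$. For a small fixed $\epsilon$ and all large $n$, it follows that
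$$\frac{v_{2n}}{\omega(2n)}\le\frac12\,\frac{v_n}{\omega(n)}+C_\epsilon .$$
Hence $v_n=O(\omega(n))$. For $|f|\le1$,
$$|\langle\xi_x,P^{2n}f\rangle-\Pi(f)|=|\operatorname{Cov}(P^n\xi_x,P^nf)|\le H_xv_n .$$
Odd times follow on replacing $f$ by $Pf$. Now use (3). □

The lower bounds use the Markov type inequality of Ball (1992). Compare Theorem 19 of Andrieu et al. (2023).

**Lemma 2** *For each $x$ there are $R_x,\epsilon_x>0$ with the following property. If $0\le g\le1$ vanishes on $B(R_x)$, $A=\{g=1\}$ and $n\mathcal E(g)\le\epsilon_x\Pi(A)$, then $\Delta_n(x)\ge\Pi(A)/2$.*

*Proof* By (2), choose $R_x>|x|$ so that $\xi_x\le1/4$ outside $B(R_x)$. Let $\epsilon_x=1/(8H_x)$. For the stationary chain $(X_k)$ and $k\le n$,
$$\mathbf P(X_0\in B(R_x),\,X_k\in A)\le\mathbf E[(g(X_k)-g(X_0))^2]=2\langle g,(I-P^k)g\rangle\le2n\mathcal E(g).$$
Therefore $(\xi_x\Pi)P^k(A)\le\Pi(A)/4+2nH_x\mathcal E(g)\le\Pi(A)/2$. By (3), $P^n(x,A)\le\Pi(A)/2$. □

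**Lemma 3** (Kipnis and Varadhan 1986) *Let $f\in L^2(\Pi)$. The asymptotic variance $\sigma^2(f)=\lim n^{-1}\operatorname{Var}(\sum_{i=1}^nf(X_i))$ of the stationary chain is finite if and only if, for some $C$,*
$$|\operatorname{Cov}(f,g)|\le C\,\mathcal E(g)^{1/2}\quad\text{for all bounded }g.\tag{4}$$
*In that case $n^{-1/2}\sum_{i=1}^n(f(X_i)-\Pi(f))$ converges in law to $N(0,\sigma^2(f))$.*

The chain is positive Harris recurrent (Tierney 1994, Corollary 2), so this convergence then holds from every starting point (Meyn and Tweedie 1993, Proposition 17.1.6). We say that the central limit theorem holds for $f$.

## 3 Algorithms and main theorems

### 3.1 Random-walk algorithm under the radial condition

The cancellation described in Sect. 1 is contained in the next lemma. The mass $\Pi(D)$ does not appear in either constant.

**Lemma 4** *Let $D$ have positive measure and diameter at most $\delta$, and let $M=\sup_Dp$. For bounded $g$, let $g_D$ be its $\Pi$-average over $D$. Then*
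$$\Big(\int_D|g-g_D|\,d\Pi\Big)^2\le\frac{M}{q(\delta)}\,\mathcal E_D(g),\qquad\int_D\frac{d\Pi}{a}\le\frac M{q(\delta)} .$$

*Proof* On $D\times D$ we have $p(x)p(y)\le M(p(x)\wedge p(y))$. By Schwarz's inequality, the first left-hand side is at most
$$\Pi(D)\int_D(g-g_D)^2d\Pi=\frac12\iint_{D\times D}(g(x)-g(y))^2p(x)p(y)\,dx\,dy\le\frac M{q(\delta)}\mathcal E_D(g).$$
The same pointwise bound gives $a\ge q(\delta)\Pi(D)/M$ on $D$, which proves the second claim. □

Let $f_*$ denote the Lebesgue average of $f$ over $B(1)$.

**Lemma 5** *If $p$ is bounded, then $a(x)\ge c\,q(|x|+1)$, and for bounded $f$ and $R\ge1$,*
$$\int_{B(R)}(f-f_*)^2\,d\Pi\le\frac{C\,\mathcal E(f)}{q(R+1)} .$$

*Proof* For all $x$ and all $y\in B(1)$, we have $p(x)\wedge p(y)\ge c\,p(x)$ with $c=\inf_{B(1)}p/\sup p$. This gives the first claim. For the second, restrict $\mathcal E(f)$ to $B(R)\times B(1)$ and use Jensen's inequality in $y$. □

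We now prove a Hardy inequality which bounds an $L^1$ norm by $\mathcal E^{1/2}$.

**Proposition 1** *Assume $(R_\eta)$ and let $0\le s<\eta-d$. There is $C$ such that for all $R\ge r_0$, all $m\in\mathbf N_0\cup\{\infty\}$ and all bounded $g\ge0$, with $R_k=2^kR$,*
$$\int_{B(2R_m)}(1+|x|)^sg\,d\Pi\le CR^s\int_{B(2R)}g\,d\Pi+C\Big(\sum_{k=0}^mR_k^{\,2s+d+\beta-\eta}\Big)^{1/2}\mathcal E(g)^{1/2}.\tag{5}$$

*Proof* If $0<t\le1$ and $|tx|\ge r_0$, then $p(x)\le t^\eta p(tx)$. Hence, for $G\ge0$ and any set $A$ with $tA\cap B(r_0)=\emptyset$,
$$\int_AG(tx)\,\Pi(dx)\le t^{\eta-d}\int_{tA}G\,d\Pi.\tag{6}$$
Let $S(R)=B(2R)\setminus B(R)$ and $U=U(R)=S(R)\cup S(2R)$. We first show that
$$\int_{S(2R)}|g(x)-g(x/2)|\,\Pi(dx)\le CR^{(d+\beta-\eta)/2}\,\mathcal E_U(g)^{1/2}.\tag{7}$$

Take an integer $N\ge1$, and put $\lambda=2^{-1/N}$, $\delta=R/N$ and $U'=\{y\in U:\lambda y\in U\}$. For $0\le i<N$ we have $\lambda^iS(2R)\subset U'$. Telescoping along $x,\lambda x,\dots,\lambda^Nx$ and using (6), we bound the left side of (7) by
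$$N\int_{U'}|g(y)-g(\lambda y)|\,\Pi(dy).$$

Tile $\mathbf R^d$ by cubes of diameter $\delta$. At most $CN^d$ of them meet $U'$. For such a cube $Q$, let $D$ be the set of points of $U$ at distance less than $4\delta$ from $Q$. These sets have diameter at most $9\delta$, and their overlap is bounded in terms of $d$.

Since $|y-\lambda y|\le3\delta$ on $U$, both $Q\cap U'$ and $\lambda(Q\cap U')$ lie in $D$. By (6) and Lemma 4,
$$\int_{Q\cap U'}|g(y)-g(\lambda y)|\,\Pi(dy)\le2\int_D|g-g_D|\,d\Pi\le C\Big(\frac{R^{-\eta}\,\mathcal E_D(g)}{q(9\delta)}\Big)^{1/2}.$$
Summing over the cubes with Schwarz's inequality, the left side of (7) is at most
$$C\Big(\frac{N^{d+2}R^{-\eta}}{q(9R/N)}\Big)^{1/2}\mathcal E_U(g)^{1/2}.$$
If $\beta=2$, take $N=\lceil R\rceil$. If $\beta=\nu<2$, take $N=1$ and use $q(9R)\ge cR^{-d-\nu}$. This proves (7).

Let $I_k=R_k^s\int_{S(R_k)}g\,d\Pi$. By (7), and by (6) with $t=1/2$,
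$$I_{k+1}\le2^{s+d-\eta}I_k+CR_k^{\,s+(d+\beta-\eta)/2}\,\mathcal E_{U(R_k)}(g)^{1/2}.$$
Sum over $k<m$. Since $2^{s+d-\eta}<1$, the first terms on the right can be absorbed on the left. Since $\sum_k\mathcal E_{U(R_k)}(g)\le2\mathcal E(g)$, Schwarz's inequality gives (5) for finite $m$. The case $m=\infty$ follows by monotone convergence. □

For the converse statements we use the function
$$g_R(x)=(|x|/R-1)_+\wedge1.\tag{8}$$
It satisfies
$$\sup_x\int(g_R(x)-g_R(y))^2q(|x-y|)\,dy\le\int\Big(1\wedge\frac{|z|^2}{R^2}\Big)q(|z|)\,dz\le CR^{-\beta}.\tag{9}$$
As $g_R$ vanishes on $B(R)$, the symmetry of $\mu$ gives
$$\mathcal E(g_R)\le CR^{-\beta}\,\Pi(|x|\ge R).\tag{10}$$

**Theorem 1** *(a) Assume $(R_\eta)$ and $0\le2s<\eta-d-\beta$. Then the central limit theorem holds for every $f$ with $|f(x)|\le C(1+|x|)^s$.*

*(b) Let $p(x)=c|x|^{-\eta}$ for large $|x|$, $s\ge0$ and $\eta-d-\beta\le2s<\eta-d$. Then $f(x)=|x|^s1_{\{|x|\ge1\}}$ lies in $L^2(\Pi)$ and has infinite asymptotic variance.*

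*Proof* (a) We have $f\in L^2(\Pi)$ because $2s<\eta-d$. For bounded $g$,
$$|\operatorname{Cov}(f,g)|\le C\int(1+|x|)^s|g-g_*|\,d\Pi .$$
Apply (5) to $|g-g_*|$ with $R=r_0$ and $m=\infty$. The series converges, and $\mathcal E(|g-g_*|)\le\mathcal E(g)$. The first term of (5) is at most $C\mathcal E(g)^{1/2}$ by Lemma 5. Thus (4) holds.

(b) Suppose that (4) holds. By the Riesz theorem there is $G\in L^2(\mu)$ such that $\operatorname{Cov}(f,g)=\int G(x,y)(g(x)-g(y))\,d\mu$ for all bounded $g$. Since $g_R(x)-g_R(y)$ vanishes on $B(R)\times B(R)$, (10) gives
$$\operatorname{Cov}(f,g_R)=o(\mathcal E(g_R)^{1/2})=o(R^{(d-\eta-\beta)/2}).$$
But $f(x)-\Pi(f)\ge c|x|^s$ for large $|x|$, so $\operatorname{Cov}(f,g_R)\ge cR^{s+d-\eta}$. This contradicts $2s\ge\eta-d-\beta$. □

Part (a) uses only a lower bound on $\mathcal E$. It therefore holds for every Metropolis–Hastings algorithm whose candidate density is at least $c\,q(|x-y|)$. The Langevin algorithm with truncated drift is an example, by comparison with Gaussian increments of smaller variance.

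**Theorem 2** *Assume $(R_\eta)$ with $\eta>d$. For every $x$,*
$$\Delta_n(x)=O(\gamma(n))\quad\text{if }\eta\ne d+\beta,\qquad\Delta_n(x)=O(n^{-1}\log n)\quad\text{if }\eta=d+\beta .$$

*Proof* Let $|f|\le1$ and $g=(f-f_*)^2$. Then $\operatorname{Var}(f)\le\Pi(g)$, $g\le4$ and $\mathcal E(g)\le16\,\mathcal E(f)$. We use (5) with $s=0$, Lemma 5, and the inequality $(K\mathcal E)^{1/2}\le t\mathcal E+K/t$. For every $t>0$ this gives
$$\operatorname{Var}(f)\le C\Big(t+\frac1{q(2R+1)}\Big)\mathcal E(f)+\frac Ct\sum_{k=0}^mR_k^{\,d+\beta-\eta}+CR_m^{\,d-\eta}.$$
The last term bounds the integral of $g$ outside $B(2R_m)$, and it is absent if $m=\infty$.

Let $t$ be large. If $\eta\le d+\beta$, take $R=r_0$ and choose $m$ with $R_m\asymp t^{1/\beta}$. The last two terms are then $O(\gamma(t))$ when $\eta<d+\beta$, and $O(t^{-1}\log t)$ when $\eta=d+\beta$.

If $\eta>d+\beta$, take $m=\infty$ and define $R$ by $q(2R+1)=1/t$. Then $R\asymp\ell(t)$, and the second term is $O(\gamma(t))$. In each case Lemma 1 applies. □

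### 3.2 Optimality of the rate

We construct slow targets by attaching many thin ridges to a central part, at a sparse sequence of scales. The construction is stated for a general radial profile $u$, since it is used again in Sect. 3.4.

**Proposition 2** *Let $d\ge2$, and let $u$ be positive, continuous, integrable and spherically symmetric. For large $R$, let $0\le g_R\le1$ vanish on $B(R)$. Set $A_R=\{g_R=1\}$ and $m_R=\int_{A_R\cap B(4R)}u$, and let*
$$J_R\ge\sup_x\int(g_R(x)-g_R(y))^2q(|x-y|)\,dy .$$
*Assume $\int_{|x|\ge R}u\le C_0m_R$. Let $\omega(n)>0$. Assume that for all $K,L\ge1$, with $n_R=\lfloor1/(Kq(R-L))\rfloor$,*
$$\frac{q(R-L)}{J_R}\to0,\qquad\frac{m_R}{J_R\,n_R\,\omega(n_R)}\to\infty\qquad(R\to\infty).\tag{11}$$
*Then there is a bounded positive $C^\infty$ function $\rho$, non-increasing along every ray from the origin, such that the chain with target $p\propto u\rho$ satisfies $\limsup_n\Delta_n(x)/\omega(n)=\infty$ for every $x$.*

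*Proof* Let $\zeta$ be smooth and non-increasing, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. We take $\rho=\sum_{j\ge1}c_j\rho_j$, with summable $c_j>0$ and
$$\rho_j(x)=1-\Big(1-\zeta\Big(\frac{|x|}j\Big)\Big)\Big(1-\psi_j\Big(\frac{T_jx_1}{|x|}\Big)\,\zeta\Big(\frac{|x|}{4R_j}\Big)\Big).$$
Here $R_j>2j$, and $\psi_j:\mathbf R\to[0,1]$ is smooth with period 1. Each $\rho_j$ is smooth and non-increasing along rays. It equals 1 on $B(j)$ and vanishes outside $B(8R_j)$. On a bounded set all but finitely many $\rho_j$ equal 1, so $\rho$ is smooth and positive.

For an integrable $v\ge0$, write $\Pi^v$ and $\mathcal E^v$ for the measure and the form obtained on replacing $p$ by $v$. Both are homogeneous of degree one in $v$. For $0\le g\le1$ and $v'\ge0$,
$$\mathcal E^{v+v'}(g)\le\mathcal E^v(g)+\int v',\tag{12}$$
because adding $v'$ increases $v(x)\wedge v(y)$ by at most $v'(x)+v'(y)$.

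Suppose that $c_1,\dots,c_j$ and $\rho_1,\dots,\rho_{j-1}$ have been chosen. Fix $L\ge2j$ such that these $\rho_i$ vanish outside $B(L)$. Put
$$K=6jC_0(|B(L)|+2),$$
where $|B(L)|$ is the volume. By (11), choose $R=R_j>L$ so large that $n_j:=n_R\ge j$ and
$$w:=\frac{q(R-L)}{J_R}<\frac12,\qquad\frac{c_jm_R}{4KJ_Rn_j}\ge j\,\omega(n_j).\tag{13}$$
Choose $\psi_j$ with mean at least $w$, such that $\{\psi_j>0\}$ has measure at most $2w$ in one period. It remains to choose $T=T_j$.

Let $v=u\sum_{i\le j}c_i\rho_i$, and let $\chi(x)$ be the indicator of $\{\psi_j(Tx_1/|x|)>0\}$. Outside $B(L)$ we have $v\le c_ju\chi$. Hence for $|x|\ge R$ and all $y$,
$$v(x)\wedge v(y)\le c_ju(x)\chi(x)\,\big(1_{B(L)}(y)+\chi(y)\big).$$
It follows that
$$\mathcal E^v(g_R)\le c_j\int_{|x|\ge R}u(x)\chi(x)\Big(|B(L)|\,q(R-L)+\int(g_R(x)-g_R(y))^2q(|x-y|)\chi(y)\,dy\Big)dx .$$
Also, from the definition of $\rho_j$,
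$$\Pi^v(A_R)\ge c_j\int_{A_R\cap B(4R)}u(x)\,\psi_j(Tx_1/|x|)\,dx .$$

Since $d\ge2$, the map $(x,y)\mapsto(x_1/|x|,y_1/|y|)$ sends finite absolutely continuous measures to absolutely continuous measures on $\mathbf R^2$. By the Riemann–Lebesgue lemma for bounded periodic functions, the limits of these integrals as $T\to\infty$ are obtained on replacing $\psi_j$, $\chi(x)$ and $\chi(y)$ by their means. Recall that $wJ_R=q(R-L)$. We may therefore fix $T$ so that
$$\Pi^v(A_R)\ge\tfrac12c_jw\,m_R,\qquad\mathcal E^v(g_R)\le3C_0c_jw\,m_R\,(|B(L)|+2)\,q(R-L).$$
Since $1/2\le n_jKq(R-L)\le1$, these bounds and (13) give
$$n_j\mathcal E^v(g_R)\le\frac{\Pi^v(A_R)}j,\qquad\Pi^v(A_R)\ge j\,\omega(n_j).$$

Finally, require $c_i\int u\le2^{-i}\Pi^v(A_R)/(jn_j)$ for all $i>j$. Each $c_i$ is subject to finitely many such constraints, so the induction continues. By (12), the final function $u\rho$ satisfies, for every $j$,
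$$n_j\mathcal E^{u\rho}(g_{R_j})\le\frac2j\,\Pi^{u\rho}(A_{R_j}),\qquad\Pi^{u\rho}(A_{R_j})\ge j\,\omega(n_j).$$
After normalization, Lemma 2 gives $\Delta_{n_j}(x)\ge c\,j\,\omega(n_j)$ for every $x$ and all large $j$. □

**Theorem 3** *(a) If $p(x)=c|x|^{-\eta}$ for large $|x|$, with $\eta>d$, then $\liminf_n n^{(\eta-d)/\beta}\Delta_n(x)>0$ for every $x$.*

*(b) Let $d\ge2$ and $\eta>d+\beta$. For every positive sequence $\varepsilon_n\to0$, there is a positive $C^\infty$ density satisfying $(R_\eta)$ such that, for every $x$,*
$$\limsup_{n\to\infty}\frac{\Delta_n(x)}{\varepsilon_n\gamma(n)}=\infty .$$

Part (a) is a bound of the kind proved by Jarner and Tweedie (2003), and is included for completeness.

*Proof* (a) For the function (8), the set $A=\{g_R=1\}$ has mass $cR^{d-\eta}$, and $\mathcal E(g_R)\le CR^{-\beta}\Pi(A)$ by (10). Apply Lemma 2 with $R=(Cn/\epsilon_x)^{1/\beta}$.

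(b) Take $u$ smooth with $u(x)=|x|^{-\eta}$ for $|x|\ge1$, and take $g_R$ from (8). Then $m_R\asymp R^{d-\eta}$, and we may put $J_R=CR^{-\beta}$ by (9). For fixed $K,L$ we have $q(R-L)R^\beta\to0$ and $R\asymp\ell(n_R)$. Hence $m_R/(J_Rn_R)\asymp\gamma(n_R)$, and (11) holds with $\omega(n)=\varepsilon_n\gamma(n)$. The density $p\propto u\rho$ of Proposition 2 satisfies $(R_\eta)$. □

### 3.3 Order of convergence for a given target

In the rest of Sect. 3 the increments are Gaussian. Jarner and Hansen (2000) showed that, for a super-exponential target, the chain is geometrically ergodic exactly when its acceptance probability stays away from 0. We prove a polynomial counterpart.

The tool is a Poincaré inequality weighted by $a$. This weight plays the role of the local conductance of the ball walk, used by Kannan et al. (1997) for convex bodies and by Chandrasekaran et al. (2009) for star-shaped bodies. The proof is a path argument in the manner of Diaconis and Stroock (1991).

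**Proposition 3** *Assume $(R_0)$, and let $W(x)=(1+|x|)^{-2d-1}$. For all bounded $f$,*
$$\int(f-f_*)^2\,aW\,d\Pi\le C\,\mathcal E(f).$$

*Proof* We may assume $f_*=0$. Let $\Gamma=\{(x,y):|y|\le|x|\}$. By the symmetry of $\mu$,
$$\int f^2aW\,d\Pi\le\int_\Gamma\big(f(x)^2W(x)+f(y)^2W(y)\big)d\mu\le3\int_\Gamma f(y)^2W(y)\,d\mu+4\mathcal E(f).$$
By Lemma 5, the part of the last integral with $|y|<r_0+1$ is at most $C\mathcal E(f)$. The same lemma shows that
$$G(x,y)=(f(x)-f(y))^2+f(y)^21_{B(r_0+1)}(y)\qquad\text{satisfies}\qquad\int G\,d\mu\le C\mathcal E(f).$$

Write $x^{(k)}=x-kx/|x|$. Let $(x,y)\in\Gamma$ with $|y|\ge r_0+1$, and put $N=\lfloor|y|-r_0\rfloor$. We join $y$ to $B(r_0+1)$ by a path which alternates between the two rays:
$$y,\ x^{(1)},\ y^{(1)},\ x^{(2)},\ \dots,\ x^{(N)},\ y^{(N)} .$$
Since $2N+1\le2|y|$, Schwarz's inequality gives
$$f(y)^2\le2|y|\sum_{k=1}^N\ \sum_{j\in\{k-1,k\}}G(x^{(k)},y^{(j)}).\tag{14}$$

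Fix $k\ge1$ and $j\in\{k-1,k\}$. On $\Gamma_k=\Gamma\cap\{|y|\ge r_0+k\}$, the map $(x,y)\mapsto(x^{(k)},y^{(j)})$ is injective, with Jacobian
$$(1-k/|x|)^{d-1}(1-j/|y|)^{d-1}\ge|y|^{2-2d}.$$
By $(R_0)$, it does not decrease $p(x)\wedge p(y)$. The identity
$$|x-y|^2=(|x|-|y|)^2+|x||y|\,\Big|\frac x{|x|}-\frac y{|y|}\Big|^2$$
and $|x|\ge|y|$ show that $|x^{(k)}-y^{(j)}|^2\le|x-y|^2+1$. So the density of $\mu$ at $(x,y)$ is at most $e^{1/2h}$ times its density at the image point. Changing variables,
$$\int_{\Gamma_k}|y|W(y)\,G(x^{(k)},y^{(j)})\,d\mu\le e^{1/2h}\sup_{|y|\ge k}\big(|y|^{2d-1}W(y)\big)\int G\,d\mu\le\frac{C\mathcal E(f)}{k^2}.$$
Sum over $k$ and $j$, and use (14). □

**Theorem 4** *Assume $(R_0)$, and suppose that all moments of $\Pi$ are finite. Then for every $x$,*
$$\kappa(x)=\sup\{k\ge0:\Pi(a^{-k})<\infty\}.\tag{15}$$
*If moreover $p(x)=O(|x|^{-m})$ for every $m$, then $\kappa(x)\ge1$, and the central limit theorem holds for every $f$ bounded by a polynomial.*

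*Proof* Denote the right side of (15) by $\kappa_a$, and put $\tau=1/(aW)$. By Proposition 3, for $|f|\le1$,
$$\operatorname{Var}(f)\le Ct\,\mathcal E(f)+4\Pi(\tau>t).$$
If $0<k<\kappa_a$, Hölder's inequality gives $\Pi(\tau^k)<\infty$. Lemma 1 then gives $\Delta_n(x)=O(n^{-k})$.

Conversely, let $A_n=\{a\le\epsilon_x/n\}$. By Lemma 5, this set misses $B(R_x)$ for large $n$. Moreover,
$$n\mathcal E(1_{A_n})\le n\int_{A_n}a\,d\Pi\le\epsilon_x\Pi(A_n).$$
Lemma 2 gives $\Pi(1/a\ge n/\epsilon_x)\le2\Delta_n(x)$. Hence $\Pi(a^{-k})<\infty$ for all $k<\kappa(x)$, which proves (15).

Under the additional assumption, sum the second inequality of Lemma 4 over unit cubes. This gives $\int(1+|x|)^ma^{-1}d\Pi<\infty$ for every $m$. Thus $\kappa_a\ge1$, and $\Pi((f-\Pi(f))^2\tau)<\infty$ for every $f$ bounded by a polynomial. Schwarz's inequality and Proposition 3 now give (4). □

### 3.4 Transformed random-walk algorithm

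Let $F(x)=\varphi(|x|)x/|x|$ be a $C^1$ diffeomorphism of $\mathbf R^d$, and let $p^F=(p\circ F)\det\nabla F$. The *transformed algorithm* runs the Gaussian random-walk chain with target $p^F$ and applies $F$ to its output. Applying $F$ does not change total variation distances. Let $\kappa_F$ be the infimum of the polynomial order of this algorithm over all starting points and all $p$ satisfying $(R_\eta)$.

**Theorem 5** *Let $d\ge2$ and $\eta>d$.*

*(a) If $\varphi(t)=t^{2/(2-r)}$ for large $t$, with $0\le r<2$, then*
$$\kappa_F=\min\Big\{\frac{\eta-d}{2-r},\,1\Big\}.$$
*Under $(R_\eta)$, the central limit theorem holds whenever $|f(x)|\le C(1+|x|)^s$ and $0\le2s<\eta-d-(2-r)$.*

*(b) If $\varphi(t)=\exp(bt^k)$ for large $t$, with $b,k>0$, then*
$$\kappa_F=\begin{cases}1&\text{if }k<2,\\1+2hb(\eta-d)&\text{if }k=2,\\ \infty&\text{if }k>2.\end{cases}$$

*Proof* Take $u$ as in the proof of Theorem 3. Condition $(R_\eta)$ says that $p/u$ is non-increasing along rays outside a ball. This is equivalent to the same property of $p^F/u^F=(p/u)\circ F$. For large $t=|x|$,
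$$u^F(x)=\varphi(t)^{d-1-\eta}\,\varphi'(t)\,t^{1-d}.$$

(a) Here $u^F(x)=c|x|^{-\eta'}$ with $\eta'=d+2(\eta-d)/(2-r)$. So $p\mapsto p^F$ is a bijection from the densities with $(R_\eta)$ onto those with $(R_{\eta'})$. The function $f\circ F$ has growth exponent $2s/(2-r)$. Both claims follow from Theorems 1–3.

(b) Here $u^F(x)=bk\,t^{k-d}\exp(-b(\eta-d)t^k)$. Hence $p^F$ satisfies $(R_0)$ and $p^F\le Cu^F$, so Theorem 4 applies to $p^F$. For $j\ge1$, Lemmas 4 and 5 give
$$\int a^{-j}p^F\,dx\le C\sum_D\ \sup_{x\in D}q(|x|+1)^{1-j}\ \sup_Du^F,$$
where $D$ runs over a tiling by unit cubes. The sum is finite if $j=1$, if $k>2$, or if $k=2$ and $(j-1)/2h<b(\eta-d)$. This proves the lower bounds on $\kappa_F$.

For $k\le2$, let $\kappa$ be the claimed value. Apply Proposition 2 to $u^F$, with $g_R=1_{\{|x|\ge R\}}$ and $J_R=1$. We have
$$m_R\sim\int_{|x|\ge R}u^F=c\,e^{-b(\eta-d)R^k},\qquad\log n_R\sim\frac{R^2}{2h}.$$
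Thus $m_R/n_R=n_R^{-\kappa+o(1)}$, and (11) holds with $\omega(n)=n^{-\kappa-\varepsilon}$ for any $\varepsilon>0$. The density $p\propto u\cdot(\rho\circ F^{-1})$ satisfies $(R_\eta)$, and its transformed chain has order at most $\kappa+\varepsilon$. □

Part (a) concerns the transformation of Kamatani (2009). The improvement needs no contour condition up to the order 1, and some further hypothesis is essential beyond it.

The transformation of Johnson and Geyer (2012) has the growth of (b) with $k>2$, up to lower-order terms in the exponent. They obtain geometric ergodicity under the additional condition $|\nabla\log p(x)|\le C/|x|$. Part (b) shows that, without such a condition, $k=2$ is the exact threshold for convergence faster than every polynomial.

## 4 Calculation

*Example 1 (A funnel)* Let $d=2$, $v(t)=(|t|-1)_+^{3/2}$ and $b,m\ge0$. Consider Gaussian increments and
$$p(x)\propto(1+|x|^2)^{-m}\exp\big(-b\,v(x_1)-x_2^2\,e^{2v(x_1)}\big).$$
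This density satisfies $(R_0)$ and has all moments. We show that its polynomial order is exactly $1+b$, for every $h$.

Given $x$, consider the candidates $y$ with
$$|y_1-x_1|\le1,\quad|y_2-x_2|\le1,\quad v(y_1)\le v(x_1),\quad|y_2|\le|x_2|\vee e^{-v(x_1)} .$$
They form a set of area at least $e^{-v(x_1)}$, on which $p(y)\ge c\,p(x)$. Hence $a(x)\ge ce^{-v(x_1)}$. The marginal density of $x_1$ is at most $Ce^{-(1+b)v(x_1)}$, so $\Pi(a^{-k})<\infty$ for $k<1+b$.

On the strip $|x_2|\le e^{-v(x_1)}$ we have
$$\alpha(x,y)\le1\wedge\exp\big(C(1+v(x_1))-y_2^2e^{2v(y_1)}\big).$$
The integral of this bound in $y_2$ is at most $C(1+v(x_1))^{1/2}e^{-v(y_1)}$. By convexity, $v(y_1)\ge v(x_1)+v'(x_1)(y_1-x_1)$. Integrating against the Gaussian density of $y_1$, we obtain, as $|x_1|\to\infty$,
$$a(x)\le C(1+v(x_1))^{1/2}\exp\Big(-v(x_1)+\frac h2v'(x_1)^2\Big)=e^{-(1+o(1))v(x_1)}.$$
The mass of the strip per unit length in $x_1$ is $e^{-(1+b+o(1))v(x_1)}$. So $\Pi(a^{-k})=\infty$ for $k>1+b$, and Theorem 4 gives the claim.

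For $b>0$ the density is super-exponential. Thus every order in $(1,\infty)$ occurs among super-exponential targets. For $b=0$ it satisfies $(R_\eta)$ for all $\eta<2m$, yet its order is 1 however large $m$ is.

*Example 2 (The case $d=2$, $\eta=6$)* For a spherically symmetric target, the order $(\eta-d)/\beta$ is 2 with Gaussian increments and 4 with Cauchy increments ($\nu=1$). By Theorems 2 and 3, the corresponding worst-case orders are 1 and 2. For $\nu=3$ the worst-case order is $7/5$, so heavier increments help even when their variance is finite.

The density $p\propto(1+x_1^4+x_2^2)^{-3}$ of Kamatani (2009, Example 4) satisfies $(R_\eta)$ for every $\eta<6$. Central limit theorems for its random-walk chains were left undecided there. Theorem 1 gives them for growth exponents $s<1$ with Gaussian increments, and $s<3/2$ with Cauchy increments.

## 5 Conclusion

For the random-walk algorithm, the radial condition alone gives the sharp range of growth exponents in the central limit theorem, and the expected order of convergence up to 1. Conditions on contours or derivatives are needed only for faster rates. Without them, Gaussian increments guarantee no order above 1, even after a power transformation. By (1), Student's increments guarantee an order below $\eta/d$, which approaches $\eta/d$ as $\nu\to0$.

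Two boundary cases are not settled. At $\eta=d+\beta$ we have the lower bound $1/n$ and the upper bound $(\log n)/n$. We have also excluded $\nu=2$, where (9) acquires a logarithmic factor.
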